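\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\Diag}{{\rm Diag}}

\begin{document}

\title{A short analysis of the DC penalized factorized relaxation of UBPPs
based on the distance to rank-one matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the relaxation approach of Qian and Pan to the unconstrained
binary polynomial program (UBPP). Their main theorem says that the rank-one
projection of the output is nearly binary, and bounds its objective value.
Its proof relies on a convergence theorem for the inner solver, obtained from
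nonsmooth Kurdyka--{\L}ojasiewicz theory. By reading the penalty as a squared
distance, we derive the main theorem from one matrix identity and one descent
inequality. No convergence theorem is needed, and extrapolated or truncated
inner iterations are allowed. We also give short proofs of the two companion
results. Convergence of the inner solver follows from the classical gradient
inequality for a smooth Lagrangian. Normal termination follows from an estimate
of an angle, which shows that two inner steps suffice.

\medskip\noindent
{\bf Keywords} UBPP $\cdot$ DC penalty $\cdot$ Burer--Monteiro factorization
$\cdot$ distance majorization

\noindent
{\bf Mathematics Subject Classification} 90C27 $\cdot$ 90C22 $\cdot$ 90C26
\end{abstract}

\section{Introduction}\label{sec1}

Given a polynomial $\vartheta$ on $\R^n$, consider the unconstrained binary
polynomial program
\begin{equation}\label{UBPP}
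 \max_{z\in\{-1,1\}^n}\vartheta(z).
\end{equation}
The lifting that underlies semidefinite relaxations such as \cite{GW95} turns
it into
\begin{equation}\label{SDP}
 \min_{X\in\Omega}\big\{f(X)\ \ {\rm s.t.}\ \ {\rm rank}(X)\le1\big\},\qquad
 \Omega:=\{X\in\mathbb{S}^p_+\mid {\rm diag}(X)=e\},
\end{equation}
for a continuously differentiable $f$ determined by $\vartheta$. The feasible
set of \eqref{SDP} is the finite set
$\mathcal{F}=\{zz^\T\mid z\in\{-1,1\}^p\}$. Qian and Pan \cite{QP20} replace
the rank constraint by a difference of convex (DC) penalty and factorize
$X=V^\T V$ as in \cite{BM03}. For $1<m<p$ and $\rho>0$, this gives
\begin{equation}\label{model}
 \min_{V\in\cS}\ \Phi_\rho(V):=\tf(V)+\rho g(V),\qquad
 \tf(V):=f(V^\T V),\quad g(V):=\|V\|_F^2-\|V\|^2,
\end{equation}
where $\cS$ is the set of $m\times p$ matrices with unit columns and
$\|V\|$ is the spectral norm. They treat \eqref{model} by a
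majorization-minimization (MM) method with extrapolation, and increase $\rho$
until $g(V)\le\epsilon$.

The main theorem of that work, \cite[Theorem 2]{QP20}, shows that the rank-one
projection of the output is binary up to $\epsilon$, and bounds the excess of
its objective value over the optimum. Two companion results ensure that there
is an output: the MM iterates converge to a stationary point
\cite[Theorem 1]{QP20}, and the stopping test is met under a mild condition
\cite[Proposition 4(ii)]{QP20}. A journal version appeared as \cite{QPB23}.
Our references and comparisons are to the arXiv text, whose proofs are the
simplest ones known to us.

In \cite{QP20} the main theorem is proved with the help of the convergence
theorem. The latter follows Liu, Pong and Takeda \cite{LPT19}, who introduced a
potential containing a Fenchel conjugate in order to remove a smoothness
assumption from \cite{WCP18}. This route needs a nonsmooth potential in three
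matrix variables, the subdifferential calculus of spectral functions, and the
nonsmooth Kurdyka--{\L}ojasiewicz (KL) argument of \cite{ABRS10,LPT19}.
Termination is proved separately. A first estimate makes $g$ less than one, a
second gives a small gain in $\|V\|^2$ per step, and a counting argument and an
induction with two cases finish the proof.

We prove all three results without these devices. The starting point is that
$g(V)$ is the squared distance from $V$ to the rank-one matrices
(Lemma \ref{lem-pair}). This gives a descent inequality
(Proposition \ref{prop-descent}), and \emph{these two facts alone yield the main
theorem} (Theorem \ref{thm-main}). For convergence (Theorem \ref{thm-conv}), we
measure the residual at the old iterate instead of the new one. There the
rank-one approximation used by the method is optimal, so the residual is the
whole gradient of a smooth Lagrangian, which is a polynomial when $f$ is.
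Hence the conjugate is unnecessary, and the classical {\L}ojasiewicz inequality
is enough. For termination (Proposition \ref{prop-exit}), we observe that each
new column makes a small angle with one fixed line.

Two assumptions that are tacit in \cite{QP20} are made explicit here. The
convergence proof there uses that $\tf$ is semialgebraic on $\cS$. Also, the
Lipschitz constant $\alpha_f$ in the main theorem is introduced on $\Omega$,
but is applied at the rank-one projection, which in general lies outside
$\Omega$. We define $\alpha_f$ as it is used. Appendix A shows that the bound
can fail otherwise.

Several ingredients come from earlier work. The distance formula is the
rank-one case of the Eckart--Young theorem \cite{EY36}, and majorizing a
distance by freezing the projection is the principle of \cite{CZL14,KZL19}.
The energy $E_k$ below has the form used in \cite{WCP18}. The estimate of its
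quadratic terms and the summation over the penalty parameters are those of
\cite{QP20}. The smooth gradient inequality has been applied to a polynomial
with eigenvectors as extra variables by Dinh and Pham \cite{DP15}, and to a
Lagrangian on a product of spheres by Hu and Li \cite{HL18}. Deducing finite
length from that inequality is a standard argument; see \cite{Loj63,AMA05}.

\section{Notation and preliminaries}\label{sec2}

We write $\mathbb{S}^p_+$ for the positive semidefinite $p\times p$ matrices,
$e$ for the vector of ones, $\circ$ for the entrywise product and $V_j$ for the
$j$th column of $V$. Matrices carry the trace inner product and its norm
$\|\cdot\|_F$. For vectors, $\|\cdot\|$ is the Euclidean norm. On $\cS$ we have
$\|V\|_F^2=p$, so $g(V)=p-\|V\|^2$.

\begin{definition}
A \emph{leading pair} of $V\in\cS$ is a pair $(q,x)\in\R^m\times\R^p$ with
$\|q\|=1$, $x=V^\T q$ and $\|x\|=\|V\|$.
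\end{definition}

By the singular value decomposition, the vectors $x$ that occur are exactly
those of the form $\|V\|P_1$, with $P_1$ a unit eigenvector for the largest
eigenvalue of $V^\T V$. Moreover, $qx^\T=VP_1P_1^\T$ and $Vx=\|x\|^2q$.
The matrix $xx^\T$ is the rank-one projection of $V^\T V$.

\begin{lemma}\label{lem-pair}
Let $(q,x)$ be a leading pair of $V\in\cS$. Then
\begin{itemize}
\item[(i)] $g(V)=\|V-qx^\T\|_F^2\le\|V-uw^\T\|_F^2$ for all unit
$u\in\R^m$ and all $w\in\R^p$;
\item[(ii)] $\|V^\T V-xx^\T\|_F\le g(V)$ and $\|x\circ x-e\|_1=g(V)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the identity
$\|V-uw^\T\|_F^2=p-\|V^\T u\|^2+\|w-V^\T u\|^2$.
For (ii), the matrix $V^\T V-xx^\T=V^\T(I-qq^\T)V$ is positive semidefinite,
has trace $g(V)$ and has diagonal $e-x\circ x$.
\end{proof}

The rest of this section and Section \ref{sec3} serve only the convergence
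theorem. Let $H$ be a $C^1$ function on an open subset $\mathcal{O}$ of a
Euclidean space, and suppose that $H$ is real analytic or semialgebraic. The
\emph{gradient inequality} \cite{Loj63,Kur98} states that each
$\overline z\in\mathcal{O}$ has a neighborhood on which
$|H(z)-H(\overline z)|^\theta\le C\|\nabla H(z)\|$, for some $\theta\in(0,1)$
and $C>0$. We use it in the following standard form.

\begin{lemma}\label{lem-loj}
For such an $H$, let $\{z^k\}$ lie in a compact subset of $\mathcal{O}$ and let
$H(z^k)\to h$. Then $|H(z^k)-h|^\theta=O(\|\nabla H(z^k)\|)$ as $k\to\infty$,
for some $\theta\in[1/2,1)$.
\end{lemma}
\begin{proof}
The cluster points form a compact set on which $H=h$. Finitely many of the
above neighborhoods cover it, and their union contains $z^k$ for all large $k$.
Since eventually $|H(z^k)-h|\le1$, we may take for $\theta$ the largest of
$1/2$ and their exponents.
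\end{proof}

\section{Stationary points of the factorized model}\label{sec3}

Put $\widetilde\psi(V):=-\|V\|^2$. We keep the notion of stationarity of
\cite{QP20}, in which $\partial$ is the limiting subdifferential \cite{RW98}
and $\mathcal{N}_\cS(V)=\{V\Diag(y)\mid y\in\R^p\}$ is the normal space of the
manifold $\cS$. Of $\partial\widetilde\psi(V)$ we need only that, by
definition, it contains every limit of gradients of $\widetilde\psi$ taken at
points tending to $V$.

\begin{definition}
A matrix $V\in\cS$ is a \emph{stationary point} of \eqref{model} if
$0\in\nabla\tf(V)+\rho(2V+\partial\widetilde\psi(V))+\mathcal{N}_\cS(V)$.
\end{definition}

Such points can be detected by the smooth Lagrangian
\begin{equation}\label{lagr}
 H(V,u,w,y):=\tf(V)+\rho\|V-uw^\T\|_F^2
 +\frac12\sum_{j=1}^py_j\big(\|V_j\|^2-1\big),
\end{equation}
defined on all of $\R^{m\times p}\times\R^m\times\R^p\times\R^p$.

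\begin{proposition}\label{prop-lagr}
Let $z=(V,q,x,y)$, where $(q,x)$ is a leading pair of $V\in\cS$ and
$y\in\R^p$. Then $H(z)=\Phi_\rho(V)$ and
\[
 \nabla H(z)=\big(\nabla\tf(V)+2\rho(V-qx^\T)+V\Diag(y),\,0,\,0,\,0\big).
\]
If this gradient vanishes, then $V$ is a stationary point of \eqref{model}.
\end{proposition}
\begin{proof}
The formulas follow from Lemma \ref{lem-pair}(i), together with
$(V-qx^\T)x=0$, $(V-qx^\T)^\T q=0$ and $\|V_j\|=1$. For $t>0$, the largest
singular value of $V+tqx^\T$ is simple, so $\widetilde\psi$ is differentiable
there with gradient $-2(1+t)qx^\T$. Letting $t\downarrow0$ gives
$-2qx^\T\in\partial\widetilde\psi(V)$, which proves the last claim.
\end{proof}

\section{Relaxation approach based on model \eqref{model}}\label{sec4}

Let $\mathbb{B}_\cS:=\{V+\tau(V-W)\mid V,W\in\cS,\ \tau\in[0,1]\}$. As in
\cite[Section 4]{QP20}, $L$ denotes a constant such that, for all
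$U,V\in\mathbb{B}_\cS$,
\begin{equation}\label{smooth}
\begin{aligned}
 \|\nabla\tf(V)-\nabla\tf(U)\|_F&\le L\|V-U\|_F,\\
 |\tf(V)-\tf(U)-\langle\nabla\tf(U),V-U\rangle|&\le (L/2)\|V-U\|_F^2.
\end{aligned}
\end{equation}
We recall the two algorithms of Qian and Pan, writing $V^l$ for the outer
iterates and $W^k$ for the inner ones.

\medskip\noindent
{\bf Algorithm 1} (outer loop). Choose $\epsilon\in(0,1)$, $\sigma>1$,
$\rho_0,\rho_{\max}>0$ and $V^0\in\cS$. For $l=0,1,\ldots,l_{\max}$:
\begin{enumerate}
\item Obtain $V^{l+1}$ from Algorithm A with $\rho=\rho_l$ and $W^0=V^l$.
\item Set $\rho_{l+1}=\min\{\sigma\rho_l,\rho_{\max}\}$.
If $g(V^{l+1})\le\epsilon$, stop with output $V^{l+1}$.
\end{enumerate}

\noindent
{\bf Algorithm A} (MM method with extrapolation). Choose
$\overline\beta\in[0,1)$ and $L_0\ge\underline L>L$, and set $W^{-1}=W^0$.
For $k=0,1,\ldots$:
\begin{enumerate}
\item Take $\beta_k\in[0,\overline\beta]$, $L_k\in[\underline L,L_0]$ and a
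leading pair $(q^k,x^k)$ of $W^k$.
\item With $R^k=q^k(x^k)^\T$ and $U^k=W^k+\beta_k(W^k-W^{k-1})$, take
\begin{equation}\label{sub}
 W^{k+1}\in\mathop{\arg\min}_{V\in\cS}\Big\{\langle\nabla\tf(U^k),V\rangle
 +\rho\|V-R^k\|_F^2+\frac{L_k}{2}\|V-U^k\|_F^2\Big\}.
\end{equation}
\end{enumerate}

\begin{remark}\label{rem-alg}
{\bf(a)} In \cite{QP20}, $V^{l+1}$ is the limit of $\{W^k\}$, and the middle
term of \eqref{sub} is written as
$\rho\|V\|_F^2+\rho\langle\Gamma^k,V\rangle$ with $\Gamma^k=-2R^k$; see
Remark 4(b) there. The two forms differ by a constant.

\noindent
{\bf(b)} Since $\|V\|_F$ is constant on $\cS$, the matrix $W^{k+1}$ maximizes
$\langle G^k,\cdot\rangle$ on $\cS$, where $G^k$ is defined below. Applying the
Cauchy--Schwarz inequality to each column gives
\begin{equation}\label{step}
 G^k:=L_kU^k-\nabla\tf(U^k)+2\rho R^k=W^{k+1}D_k,\qquad
 D_k:=\Diag(\|G^k_1\|,\ldots,\|G^k_p\|).
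\end{equation}
This also holds when some columns of $G^k$ vanish.
\end{remark}

Fix $a\in(0,(\underline L-L)/2)$. The restriction on the extrapolation is
\begin{equation}\label{beta}
 \nu:=a-\kappa\overline\beta^{\,2}>0,\quad{\rm where}\quad
 \kappa:=2L+\frac{(L_0-L)^2}{L_0-L-a}=\frac{L_0^2-2aL-L^2}{L_0-L-a}.
\end{equation}
With $a=\gamma\underline L$, this is exactly the restriction in
\cite[Theorem 1]{QP20}. If $\beta_k\equiv0$, it is met by taking
$\overline\beta=0$. Write
\[
 d_k:=\|W^k-W^{k-1}\|_F\quad{\rm and}\quad E_k:=\Phi_\rho(W^k)+\frac a2d_k^2.
\]

\begin{proposition}\label{prop-descent}
Under \eqref{beta}, for all $k\ge0$ we have
$E_{k+1}\le E_k-\frac\nu2d_k^2$ and $\Phi_\rho(W^k)\le\Phi_\rho(W^0)$.
\end{proposition}
\begin{proof}
Put $A=W^{k+1}-W^k$, $B=U^k-W^k$ and $t=L_k-L>2a$. Compare $W^{k+1}$ with $W^k$
in \eqref{sub}. By Lemma \ref{lem-pair}(i), this gives the first line below.
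The second is \eqref{smooth}, used twice with $U=U^k$:
\begin{align*}
 \rho g(W^{k+1})-\rho g(W^k)&\le-\langle\nabla\tf(U^k),A\rangle
   +\tfrac{L_k}{2}\big(\|B\|_F^2-\|A-B\|_F^2\big),\\
 \tf(W^{k+1})-\tf(W^k)&\le\langle\nabla\tf(U^k),A\rangle
   +\tfrac{L}{2}\big(\|B\|_F^2+\|A-B\|_F^2\big).
\end{align*}
Adding them and using
$2t\langle A,B\rangle\le(t-a)\|A\|_F^2+\frac{t^2}{t-a}\|B\|_F^2$, we get
\[
 2\Phi_\rho(W^{k+1})-2\Phi_\rho(W^k)
 \le2L\|B\|_F^2+2t\langle A,B\rangle-t\|A\|_F^2
 \le\kappa\|B\|_F^2-a\|A\|_F^2,
\]
because $t^2/(t-a)$ increases for $t\ge2a$. As $\|A\|_F=d_{k+1}$ and
$\|B\|_F\le\overline\beta d_k$, the first claim follows. Since $d_0=0$, it
implies $\Phi_\rho(W^k)\le E_k\le E_0=\Phi_\rho(W^0)$.
\end{proof}

A reader who wants only the main theorem may now go to Theorem \ref{thm-main}.
We first treat the two companion results.

\begin{theorem}\label{thm-conv}
Suppose that \eqref{beta} holds and that $f$ is semialgebraic or real analytic.
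Then the sequence $\{W^k\}$ of Algorithm A has finite length and converges to a
stationary point $W^*$ of \eqref{model}. If $W^*$ has rank one, then
$(W^*)^\T W^*$ is a local minimizer of \eqref{SDP}.
\end{theorem}
\begin{proof}
Define $y^k$ by $\Diag(y^k)=D_k-(L_k+2\rho)I$. The points
$z^k:=(W^k,q^k,x^k,y^k)$ form a bounded sequence. By
Proposition \ref{prop-lagr} and \eqref{step}, the only possibly nonzero block
of $\nabla H(z^k)$ equals
\[
 \nabla\tf(W^k)-\nabla\tf(U^k)+L_k(U^k-W^k)+(W^k-W^{k+1})D_k.
\]
Hence $\|\nabla H(z^k)\|=O(\delta_k)$, where
$\delta_k:=(d_k^2+d_{k+1}^2)^{1/2}$.

Since $\Phi_\rho$ is bounded on $\cS$, Proposition \ref{prop-descent} shows
that $E_k$ decreases to a finite limit $h$ and that
\[
 s_k:=\sum_{i\ge k}d_i^2\le\frac2\nu(E_k-h)
 =\frac2\nu\Big(H(z^k)-h+\frac a2d_k^2\Big).
\]
In particular, $\delta_k\to0$ and $H(z^k)\to h$. Lemma \ref{lem-loj} and
$1/\theta\le2$ now give $s_k=O(\delta_k^{1/\theta})$, say
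$s_k^\theta\le C\delta_k$ for all large $k$. For such $k$ with $\delta_k>0$,
the concavity of $s\mapsto s^{1-\theta}$ and $s_k-s_{k+2}=\delta_k^2$ yield
\[
 s_k^{1-\theta}-s_{k+2}^{1-\theta}\ge(1-\theta)s_k^{-\theta}\delta_k^2
 \ge\frac{1-\theta}{C}\,\delta_k.
\]
The inequality between the outer terms is trivial if $\delta_k=0$. Summing
gives $\sum_k\delta_k<\infty$, so $W^k$ tends to some $W^*\in\cS$.

Let $z^*=(W^*,q,x,y)$ be a cluster point of $\{z^k\}$. By continuity, $(q,x)$
is a leading pair of $W^*$ and $\nabla H(z^*)=0$. So $W^*$ is stationary by
Proposition \ref{prop-lagr}. If it has rank one, then $(W^*)^\T W^*$ belongs to
the finite set $\mathcal{F}$, every point of which is a local minimizer of
\eqref{SDP}.
\end{proof}

\begin{remark}
It is enough that the restriction of $\tf$ to $\cS$ be semialgebraic. In that
case replace $\tf$ in \eqref{lagr} by $\tf\circ\pi$, where $\pi$ normalizes the
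columns. This function is $C^1$ and semialgebraic on the open set of matrices
without zero columns. Its gradient at $V\in\cS$ is
$\nabla\tf(V)-V\Diag(c(V))$ with $c(V)={\rm diag}(V^\T\nabla\tf(V))$, so the
same proof applies after adding $c(W^k)$ to $y^k$.
\end{remark}

We turn to the stopping test. Put $b:=(L_0+L)\sqrt p$ and
$\mu_k:=\min_j|x^k_j|$. The next result does not require \eqref{beta}.

\begin{proposition}\label{prop-exit}
If $\mu_0>0$ and $\rho\ge b\max\{1/\mu_0,\,3/\sqrt\epsilon\}$, then
$g(W^k)\le\epsilon/2$ for all $k\ge2$.
\end{proposition}
\begin{proof}
Let $Z^k:=L_kU^k-\nabla\tf(U^k)$. The map $\nabla\tf$ is odd, so \eqref{smooth}
with $V=-U$ gives $\|\nabla\tf(U)\|_F\le L\|U\|_F$ on $\mathbb{B}_\cS$. As
$\|U^0\|_F=\sqrt p$ and $\|U^k\|_F\le3\sqrt p$, we get $\|Z^0\|_F\le b$ and
$\|Z^k\|_F\le3b$.

By \eqref{step}, the vector $2\rho x^k_jq^k+Z^k_j$ is a multiple of the unit
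vector $W^{k+1}_j$. Taking components orthogonal to $W^{k+1}_j$ gives
$4\rho^2(x^k_j)^2\big(1-\langle q^k,W^{k+1}_j\rangle^2\big)\le\|Z^k_j\|^2$.
Summing over $j$ and using $\|(W^{k+1})^\T q^k\|\le\|W^{k+1}\|$, we obtain
\[
 4\rho^2\mu_k^2\,g(W^{k+1})\le\|Z^k\|_F^2.
\]
For $k=0$ this gives $g(W^1)\le1/4$. Whenever $g(W^k)\le1/2$,
Lemma \ref{lem-pair}(ii) gives $\mu_k^2\ge1/2$, and so
$g(W^{k+1})\le9b^2/(2\rho^2)\le\epsilon/2\le1/2$. The claim follows by
induction.
\end{proof}

\begin{remark}
Thus Algorithm 1 stops in any outer iteration in which these hypotheses hold.
They are implied by those of \cite[Proposition 4(ii)]{QP20}, whose thresholds
force $\rho>b/\min_j|P_{1j}|\ge b/\mu_0$, with $P_1=x^0/\|W^0\|$, and
$\rho\ge16(L_0+L)p/\epsilon$. So the factor $p/\epsilon$ in the penalty
improves to $\sqrt{p/\epsilon}$. The bound on the number of inner steps, which
exceeds $2p$ there, becomes $2$.
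\end{remark}

We now prove the main theorem. Let $\upsilon^*$ denote the optimal value. The
proof works for any real number $\upsilon^*$, so the sign convention between
\eqref{UBPP} and \eqref{SDP} plays no role. The statement of
\cite[Theorem 2]{QP20} is the case in which $\beta_k\equiv0$ and each $V^{l+1}$
is the limit of its inner sequence.

\begin{theorem}\label{thm-main}
Suppose that Algorithm 1 stops with output $V^{l_f}$, each $V^{l+1}$ being an
iterate or a cluster point of a run of Algorithm A that satisfies \eqref{beta}.
Let $(q,x)$ be a leading pair of $V^{l_f}$, and let $\alpha_f$ be a Lipschitz
constant of $f$ on any set containing $(V^{l_f})^\T V^{l_f}$ and $xx^\T$.
Then $\|x\circ x-e\|\le\epsilon$. If moreover $\tf(V^{l^*})\le\upsilon^*$ for
some $l^*\in\{0,\ldots,l_f\}$, then with $r^*={\rm rank}(V^{l^*})$,
\begin{equation}\label{bound}
 f(xx^\T)-\upsilon^*\le\rho_{l_f}\|V^{l_f}\|^2-\frac{\rho_{l^*}p}{r^*}
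 +\sum_{j=l^*}^{l_f-1}(\rho_j-\rho_{j+1})\|V^{j+1}\|^2+\alpha_f\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
Since $g(V^{l_f})\le\epsilon$, Lemma \ref{lem-pair}(ii) gives
$\|x\circ x-e\|\le\epsilon$ and $f(xx^\T)\le\tf(V^{l_f})+\alpha_f\epsilon$.
Proposition \ref{prop-descent} and continuity give
$\Phi_{\rho_j}(V^{j+1})\le\Phi_{\rho_j}(V^j)$. Summing over $j$,
\begin{align*}
 \tf(V^{l_f})-\tf(V^{l^*})
 &\le\sum_{j=l^*}^{l_f-1}\rho_j\big(\|V^{j+1}\|^2-\|V^j\|^2\big)\\
 &=\rho_{l_f}\|V^{l_f}\|^2-\rho_{l^*}\|V^{l^*}\|^2
 +\sum_{j=l^*}^{l_f-1}(\rho_j-\rho_{j+1})\|V^{j+1}\|^2.
\end{align*}
Now \eqref{bound} follows from $\tf(V^{l^*})\le\upsilon^*$ and
$p=\|V^{l^*}\|_F^2\le r^*\|V^{l^*}\|^2$.
\end{proof}

\section{Conclusions}\label{sec5}

We have shown that the feasibility and objective bounds of Qian and Pan rest
only on Lemma \ref{lem-pair} and Proposition \ref{prop-descent}. They therefore
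need neither semialgebraicity nor convergence, and they remain valid for
extrapolated and truncated inner iterations. The column identity \eqref{step}
accounts for the other two results. It bounds the gradient of a smooth
Lagrangian, which gives convergence, and it bounds the angle between each new
column and the leading direction, which gives termination. As in \cite{QP20},
Theorems \ref{thm-conv} and \ref{thm-main} do not cover extrapolation beyond
the range \eqref{beta}.

\section*{Appendix A: The constant $\alpha_f$ in Theorem \ref{thm-main}}

This appendix is not used in the proofs above. It shows that \eqref{bound} can
fail if $\alpha_f$ is a Lipschitz constant on $\Omega$ only.

Take $V^0\in\cS$ with $0<g(V^0)\le\epsilon$. Its largest singular value is
simple, so its leading pair $(q,x)$ is unique up to sign. With
$X^0=(V^0)^\T V^0$, consider the polynomial
\[
 f(X)=c+\rho_0\frac{x^\T Xx}{\|x\|^2}+K\|X-X^0\|_F^2+M(p-{\rm tr}\,X)^2,
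\]
whose restriction to $\Omega$ does not depend on $M$. Since
$X^0\notin\mathcal{F}$, we can fix $K$ and then $c$ so that
$f(X^0)\le\min_{\mathcal F}f=0$. The UBPP with $\vartheta(z)=-f(zz^\T)$ then
has $\upsilon^*=0$.

As $\nabla\tf(V^0)=2V^0\nabla f(X^0)=2\rho_0qx^\T$, induction in \eqref{step}
gives $G^k=L_kV^0$ and $W^k=V^0$ for all $k$. So Algorithm 1 stops with
$V^1=V^0$, and $l^*=0$ is admissible. If $\alpha_f$ is the Lipschitz constant
on $\Omega$, the right side of \eqref{bound} is independent of $M$. The left
side equals a constant plus $Mg(V^0)^2$, which is unbounded as $M\to\infty$.

\end{document}
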